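\documentclass[11pt,oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\V}{\mathbf{V}}
\DeclareMathOperator{\Prob}{\mathbf{P}}
\newcommand{\crit}{\mathrm{C}_{\mu}}
\newcommand{\emp}{\widehat{\mathsf{C}}_{n}}
\newcommand{\loss}{\mathsf{L}}
\newcommand{\rv}[1]{\mathsf{#1}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{\textbf{Short proofs for variance-regularized risk\\with concomitant scaling}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For losses with a finite second moment, we revisit the three main guarantees for Holland's modified Sun-Huber objective: its link to sums of mean and standard deviation, the bounds on its optimal scale, and the concentration of its empirical threshold. Starting from one identity and one scalar inequality, both proved here, we obtain each guarantee in a few lines and independently of the other two. The first proof never locates the optimal scale, and it replaces the known constants $1/2$ and $4$ by the exact value $\sqrt{2}$. The second improves a constant, and the third recovers the original bound without solving any quadratic equation.
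\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A decision with small average loss may still perform erratically. A classical remedy, going back to portfolio selection \cite{markowitz}, is to charge for the spread of the loss as well. Write $\loss(h) := \ell(h;\rv{Z})$ for the loss of a decision $h \in \mathcal{H}$ on data $\rv{Z} \sim \mu$. A \emph{mean-SD} criterion is a weighted sum of the mean $\E_{\mu}\loss(h)$ and the standard deviation $\sqrt{\V_{\mu}\loss(h)}$. Maurer and Pontil \cite{maurer} analyze a sample version of it, and Duchi and Namkoong \cite{duchi} give a convex surrogate.

To handle heavy-tailed losses, Holland \cite{holland} proposed an objective in which a threshold and a scale are learned along with $h$, building on a mean estimator of Sun \cite{sun}. The main theoretical result of \cite{holland} comes in three parts, Propositions 1--3. The first says that optimizing the scale produces a criterion of mean-SD type, up to constants. The second bounds the optimal scale, and the third shows that the empirical threshold concentrates near the mean. Their proofs take several pages, and the first depends on the second.

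Here we give short, self-contained proofs of all three bounds, under the same hypotheses and with equal or better constants. Earlier arguments are reviewed in \S\ref{sec:location}--\S\ref{sec:scale} and compared with ours in \S\ref{sec:overview}. The statements are in \S\ref{sec:theory}, numbered as in \cite{holland}. The appendix contains the complete proofs.

\section{Background}\label{sec:background}

Everything below concerns the pseudo-Huber function and its derivative,
\[
\rho(x) := \sqrt{1+x^{2}}-1, \qquad \rho'(x) = \frac{x}{\sqrt{1+x^{2}}}.
\]
The derivative is odd, continuous, and strictly increasing, with range $(-1,1)$.

\subsection{Robust location estimates}\label{sec:location}

Catoni \cite{catoni} showed that an M-estimator of the mean has exponential deviation bounds under finite variance, provided that its score lies between two logarithmic envelopes. For the odd score $\rho'$, the relevant condition is
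\begin{equation}\label{eqn:envelope}
\exp(\rho'(x)) \leq 1+x+x^{2}, \qquad x \in \RR.
\end{equation}
The usual argument bounds the estimating equation by a quadratic in the location parameter, and then estimates a root of that quadratic; see \cite[\S2.2]{lugosi}. One can instead fix the error margin first and apply Markov's inequality there, as van Parys and Zwart \cite[Thm.~1]{vanparys} do for unshifted estimating equations. We follow this second route. Both use the classical correspondence between the tails of an M-estimator and the sign of its monotone estimating function \cite{huber}.

\subsection{Learning with a concomitant scale}\label{sec:scale}

Fitting location and scale in one convex program is an idea of Huber's \cite{huber}. Sun \cite{sun} applied it with $\rho$ to estimate a mean without knowing the variance. Rubtsov \cite{rubtsov} has since obtained explicit constants for that estimator, with computer assistance.

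Holland \cite{holland} adds a linear penalty on the location and lets the observations depend on a decision. Given independent copies $\loss_{1}(h),\ldots,\loss_{n}(h)$ of $\loss(h)$, the \emph{modified Sun-Huber objective} and its expectation are
\begin{align*}
\emp(h;a,b) & := \alpha a + \beta b + \frac{\lambda b}{n}\sum_{i=1}^{n}\rho\left(\frac{\loss_{i}(h)-a}{b}\right),\\
\crit(h;a,b) & := \alpha a + \beta b + \lambda b \E_{\mu}\rho\left(\frac{\loss(h)-a}{b}\right).
\end{align*}
Here $a \in \RR$ is the threshold, $b>0$ is the scale, and $\alpha,\beta \geq 0$ and $\lambda>0$ are weights.

\subsection{Overview of contributions and limitations}\label{sec:overview}

The only earlier proofs of the three propositions known to us are those in \cite{holland}. Ours differ as follows.

\paragraph{The mean-SD link.}
The original proof brackets the optimal scale using Proposition 2, shows by a separate monotonicity argument that this scale diverges as $\beta \to 0_{+}$, substitutes the brackets into the objective, and passes to the limit. We need no information about the optimal scale. Instead we bound the objective, at every $b$, between two functions that are handled by the inequality of arithmetic and geometric means (AM-GM). The two bounds meet in the limit. This also proves that the limit exists, a point the original argument leaves open. For quadratic $\rho$ the AM-GM computation is classical; the step added here is to absorb the non-quadratic part into a translation of $b$.

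\paragraph{The optimal scale.}
The original proof, adapted from \cite[\S2]{sun}, treats the first-order condition with two applications of Jensen's inequality and several auxiliary estimates. We rewrite the same condition as an identity from which both bounds can be read off.

\paragraph{The threshold.}
For each tail, the original proof forms a quadratic, checks its discriminant, and estimates a root. It also relies on (\ref{eqn:envelope}), for which \cite{holland} refers to a plot. We prove (\ref{eqn:envelope}) in two lines, apply Markov's inequality once at the claimed endpoint, and get the other tail by changing signs. The exponential moment bound is still Catoni's, and we claim no new concentration technique.

\medskip
As in \cite{holland}, the results are for a fixed decision, and the concentration bound is for a fixed scale. We do not revisit that paper's observations on non-convexity and stationary points. One side assertion in its Proposition 3, about when the hypothesis can be met, is false if read literally; we correct it in \S\ref{sec:threshold}.

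\section{Theory}\label{sec:theory}

Throughout, $h$ is any decision with $\E_{\mu}|\loss(h)|^{2}<\infty$.

\subsection{An exact link to the mean-SD objective}\label{sec:link}

Fix $a \in \RR$. For $K>0$, denote the full and truncated second moments about $a$ by
\[
M := \E_{\mu}(\loss(h)-a)^{2}, \qquad
M_{K} := \E_{\mu}\left[(\loss(h)-a)^{2}\,\mathrm{I}\{|\loss(h)-a| \leq K\}\right].
\]
The scale-optimized objective is controlled by these two quantities.

\begin{prop}[Scale-optimized criterion]\label{prop:link}
For all $\beta>0$ and $K>0$,
\begin{equation}\label{eqn:sandwich}
\sqrt{2\lambda\beta M_{K}} - \frac{\beta K}{2}
\;\leq\; \inf_{b>0}\crit(h;a,b) - \alpha a
\;\leq\; \sqrt{2\lambda\beta M}.
\end{equation}
Consequently, if $\alpha=\alpha(\beta)$ satisfies $\alpha(\beta)/\sqrt{\beta} \to \widetilde{\alpha} \in [0,\infty)$ as $\beta \to 0_{+}$, then
\begin{equation}\label{eqn:limit}
\lim_{\beta \to 0_{+}}\,\inf_{b>0}\frac{\crit(h;a,b)}{\sqrt{\beta}}
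= \widetilde{\alpha}a + \sqrt{2\lambda\E_{\mu}(\loss(h)-a)^{2}}.
\end{equation}
If $M>0$, the infimum is attained for all sufficiently small $\beta$.
\end{prop}

\noindent
Proposition 1 of \cite{holland} places this limit between $\widetilde{\alpha}a+\frac{1}{2}\sqrt{\lambda M}$ and $\widetilde{\alpha}a+4\sqrt{\lambda M}$, so it follows from (\ref{eqn:limit}). (When $M=0$ the objective is $\alpha a+\beta b$, and the minimum written there has to be read as an infimum.) At $a=\E_{\mu}\loss(h)$, the limit is exactly the mean-SD sum $\widetilde{\alpha}\E_{\mu}\loss(h)+\sqrt{2\lambda\V_{\mu}\loss(h)}$.

The same two moments control the optimal scale itself.

\begin{prop}[Optimal scale]\label{prop:scale}
Let $0<\beta<\lambda$, and let $b_{\mu}>0$ minimize $b \mapsto \crit(h;a,b)$. Then
\[
\frac{\lambda}{(2+\sqrt{2})\beta}\,M_{b_{\mu}} \;\leq\; b_{\mu}^{2} \;\leq\; \frac{\lambda}{2\beta}\,M.
\]
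\end{prop}

\noindent
Proposition 2 of \cite{holland} is the same statement with $4$ in place of $2+\sqrt{2}$.

\subsection{The threshold under finite samples}\label{sec:threshold}

We now turn to the empirical objective, holding $b$ fixed and optimizing $a$.

\begin{prop}[Concentration of the threshold]\label{prop:threshold}
Let $\alpha \geq 0$, $b>0$, and $0<\delta<1$ satisfy
\begin{equation}\label{eqn:condition}
\frac{\alpha}{\lambda} \;\leq\; \frac{\V_{\mu}\loss(h)}{b^{2}}+\frac{\log(2/\delta)}{n} \;\leq\; \frac{1}{4}-\frac{\alpha}{\lambda}.
\end{equation}
Then $a \mapsto \emp(h;a,b)$ has a unique minimizer $\rv{A}_{n}$, and with probability at least $1-\delta$,
\[
\left|\rv{A}_{n}-\left[\E_{\mu}\loss(h)-\frac{2\alpha}{\lambda}b\right]\right|
\leq 2\left(\frac{\V_{\mu}\loss(h)}{b}+\frac{b\log(2/\delta)}{n}\right).
\]
\end{prop}

\noindent
Condition (\ref{eqn:condition}) is that of \cite[Prop.~3]{holland} divided by four, and the bound is identical. The original statement adds that the condition can always be met by taking $n$ large. This fails for arbitrary fixed $\alpha$ and $b$: if $b^{2}=\V_{\mu}\loss(h)$, no $n$ works. The middle term of (\ref{eqn:condition}) decreases strictly to $v:=\V_{\mu}\loss(h)/b^{2}$, so the condition holds for all large $n$ if and only if
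\[
\alpha/\lambda \leq v < 1/4-\alpha/\lambda.
\]
The assertion is therefore true when $b$ and $\alpha$ may be chosen, since $b^{2}>8\V_{\mu}\loss(h)$ and $\alpha \leq \lambda v$ suffice.

\appendix

\section{Technical appendix}

\subsection{Basic facts}

For $x \in \RR$ and $b>0$, a difference of squares gives
\begin{equation}\label{eqn:identity}
b\,\rho(x/b) = \sqrt{b^{2}+x^{2}}-b = \frac{x^{2}}{b+\sqrt{b^{2}+x^{2}}}.
\end{equation}
The next fact is used only for Proposition \ref{prop:threshold}.

\begin{lem}\label{lem:envelope}
For every $x \in \RR$, we have $\exp(\rho'(x)) \leq 1+x+x^{2}$.
\end{lem}

\begin{proof}
Put $r:=\sqrt{1+x^{2}} \geq 1$ and $y:=\rho'(x)=x/r$. If $x \geq 0$, then $0 \leq y \leq \min\{1,x\}$, and the exponential series gives
\[
e^{y} \leq 1+y+(e-2)y^{2} \leq 1+x+x^{2}.
\]
If $x<0$, then $e^{-y} \geq 1-y>0$ and $(r-x)(r+x)=1$ give
\[
e^{y} \leq \frac{1}{1-y} = r(r+x) = 1+x^{2}+rx \leq 1+x^{2}+x. \qedhere
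\]
\end{proof}

\section{Proofs of the propositions}

\begin{proof}[Proof of Proposition \ref{prop:link}]
Write $\rv{X}:=\loss(h)-a$ and $F(b):=\crit(h;a,b)-\alpha a$. The denominator in (\ref{eqn:identity}) is always at least $2b$, and it is at most $2b+K$ when $|x| \leq K$. Hence, for every $b>0$,
\[
\beta\left(b+\frac{K}{2}\right)+\frac{\lambda M_{K}}{2(b+K/2)}-\frac{\beta K}{2}
\;\leq\; F(b) \;\leq\;
\beta b+\frac{\lambda M}{2b}.
\]
By AM-GM, $\inf_{c>0}[\beta c+\lambda m/(2c)]=\sqrt{2\lambda\beta m}$ for every $m \geq 0$. Using this with $c=b+K/2$ on the left and $c=b$ on the right proves (\ref{eqn:sandwich}).

Now divide (\ref{eqn:sandwich}) by $\sqrt{\beta}$ and take $K=\beta^{-1/4}$. As $\beta \to 0_{+}$, we have $K\sqrt{\beta} \to 0$, and $M_{K} \to M$ by monotone convergence. This proves (\ref{eqn:limit}).

For attainment, note that $F(b) \geq \beta b$, and that $F$ extends continuously to $[0,\infty)$ with $F(0)=\lambda\E_{\mu}|\rv{X}|$. So $F$ has a minimizer in $[0,\infty)$. If $M>0$ and $\beta$ is small, then $F(0)>\sqrt{2\lambda\beta M}$, and by (\ref{eqn:sandwich}) the minimizer is not $0$.
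\end{proof}

\bigskip

\begin{proof}[Proof of Proposition \ref{prop:scale}]
Write $\rv{X}:=\loss(h)-a$ and $\rv{R}:=\sqrt{1+\rv{X}^{2}/b_{\mu}^{2}}$. The derivative of $b \mapsto \sqrt{b^{2}+\rv{X}^{2}}$ is bounded by $1$, so we may differentiate under the expectation. Stationarity at $b_{\mu}$ reads $\beta/\lambda=\E_{\mu}(1-1/\rv{R})$. Multiplying by $b_{\mu}^{2}$ and using $b_{\mu}^{2}(\rv{R}-1)(\rv{R}+1)=\rv{X}^{2}$, we get
\[
\frac{\beta b_{\mu}^{2}}{\lambda} = \E_{\mu}\frac{\rv{X}^{2}}{\rv{R}(\rv{R}+1)}.
\]
The denominator on the right is always at least $2$, and it is at most $2+\sqrt{2}$ when $|\rv{X}| \leq b_{\mu}$. Both bounds follow.
\end{proof}

\bigskip

\begin{proof}[Proof of Proposition \ref{prop:threshold}]
The variables $\rv{X}_{i}:=(\loss_{i}(h)-\E_{\mu}\loss(h))/b$ are independent, with mean $0$ and variance $v=\V_{\mu}\loss(h)/b^{2}$. Put $t:=\alpha/\lambda$ and $s:=v+\log(2/\delta)/n$. By (\ref{eqn:condition}), both $s-t$ and $s+t$ lie in $[0,1/4]$.

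The objective is convex in $a$, and it is stationary at $a=\E_{\mu}\loss(h)+b\rv{T}$ exactly when
\begin{equation}\label{eqn:score}
\sum_{i=1}^{n}\rho'(\rv{X}_{i}-\rv{T}) = nt.
\end{equation}
Since $|t|<1$, this equation has a unique solution $\rv{T}$. The bound to be proved is $|\rv{T}+2t| \leq 2s$.

Take $u:=2(s-t) \in [0,1/2]$, so that $u^{2}-u \leq -u/2 = t-s$. By Lemma \ref{lem:envelope},
\[
\E\exp(\rho'(\rv{X}_{i}-u)) \leq 1-u+u^{2}+v \leq e^{t-s+v}.
\]
Strict monotonicity of $\rho'$, Markov's inequality, and independence then give
\[
\Prob\{\rv{T} \geq 2(s-t)\}
= \Prob\left\{\sum_{i=1}^{n}\rho'(\rv{X}_{i}-u) \geq nt\right\}
\leq e^{-nt}\,e^{n(t-s+v)} = \frac{\delta}{2}.
\]
This step did not use the sign of $t$. As $\rho'$ is odd, (\ref{eqn:score}) also holds for $(-\rv{X}_{i},-\rv{T},-t)$, and since $s+t \in [0,1/4]$ the same bound gives $\Prob\{-\rv{T} \geq 2(s+t)\} \leq \delta/2$. Outside these two events, $|\rv{T}+2t|<2s$.
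\end{proof}

\end{document}
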